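\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}\newcommand{\cV}{\mathcal V}
\newcommand{\Eb}{\mathcal E_{\rm b}}
\newcommand{\eps}{\epsilon}
\newcommand{\lmin}{\lambda_{\min}^+}
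\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Radial-Type Error Bounds for Semidefinite Feasibility Problems: Sharp Constants, Sharp Growth, and Exact Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Nishijima, Li, and Louren\c{c}o recently gave explicit radial-type H\"older error bounds for semidefinite feasibility problems without strict feasibility. Their constants grow exponentially with the singularity degree $d$ and depend on the ranks of the faces. We prove a stronger bound from the same data. Its facial reduction constant is $2$ times a product of reciprocal eigenvalues with exponents summing to less than one, and the factor $2$ is best possible for every matrix order and every $d\ge1$. On Sturm's example, the new bound is within a factor $2\sqrt2$ of the worst-case error in every dimension. We also determine the optimal growth of the modulus with the norm $\rho$. For unbounded feasible sets it is $\rho^{2-2^{-d}-2^{-e}}$, where $e$ is the singularity degree of the reduced recession problem. Finally, under a nondegeneracy condition, we compute the exact local error bound constant of an individual problem. The results apply to optimality systems of semidefinite programs.
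\end{abstract}

\section{Introduction}
Let $\cV$ be an affine space in the space $\cS^n$ of real symmetric matrices, equipped with the Frobenius norm $\|\cdot\|$. The \emph{semidefinite feasibility problem} asks for a point of $\cC:=\cV\cap\cS^n_+$. An error bound estimates the \emph{forward error} $\dist(X,\cC)$ by the \emph{backward error}
\[
\Eb(X):=\max\{\dist(X,\cV),\dist(X,\cS^n_+)\}.
\]
We assume throughout that $\cC$ contains a nonzero matrix. (If $\cC=\{O\}$, a global Lipschitz bound holds.)

Under Slater's condition, the forward error is $O(\Eb)$ on bounded sets \cite{Rob,BT}, and stronger conditions make this estimate global \cite{DH}. Without Slater's condition, Sturm \cite{Sturm} proved the estimate $O(\Eb^{2^{-d}})$ on bounded sets. Here $d$ is the \emph{singularity degree}, the least number of facial reduction steps \cite{BW}. Facial residual functions \cite{Lou,LLP} extend his approach to other cones. Lower bounds on the forward error and examples of large gaps between the two errors appear in \cite{SWW,Pat}.

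The closest work to ours is that of Nishijima, Li, and Louren\c{c}o \cite{NLL}, who made the constants explicit. To our knowledge, theirs are the best explicit constants available for general $d$. With $\eps=\Eb(X)$ and $\rho=\|X\|$, their main results \cite[Theorems~3.17 and~3.19]{NLL} are the \emph{radial-type error bounds}
\begin{equation}\label{eq:old}
\dist(X,\cC)\le\kappa_0(\rho)\sum_{j=0}^d c_j\,\eps^{2^{-j}}\rho^{1-2^{-j}},
\end{equation}
where one may take either
\begin{equation}\label{eq:oldc}
c_j=6^{d-1}(\max_i\alpha_i)^{d-j}(\max_i\beta_i)^{2-2^{1-j}}
\qquad\text{or}\qquad c_j=12^{d-1}\alpha_1\cdots\alpha_d.
\end{equation}
The numbers $\alpha_i,\beta_i$ depend on the rank of a face and on an eigenvalue $\lambda_i\in(0,1]$ attached to the $i$th reduction step. The function $\kappa_0$ is a Lipschitz modulus for the facially reduced problem, and it typically grows linearly. The authors of \cite{NLL} prove asymptotic tightness up to a constant for $d\in\{0,1\}$, and show that it fails for their Corollary~3.20 on Sturm's example. They ask for better bounds, and for an expression for the best constant of a single problem. We therefore consider the following questions: \emph{What are the optimal constant and the optimal growth in $\rho$ of a radial-type error bound? When can the best constant of a given problem be computed exactly?}

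Our contributions are the following.
\begin{enumerate}[label=(\arabic*)]
\item We prove in Theorem~\ref{thm:main} that, for all $X\in\cS^n$,
\begin{equation}\label{eq:new}
\dist(X,\cC)\le\kappa(\rho)\max\bigl\{\eps,\ 2\Gamma\eps^{2^{-d}}\rho^{1-2^{-d}}\bigr\},
\qquad \Gamma:=\prod_{i=1}^d\lambda_i^{-2^{i-1-d}}\le\frac1{\min_i\lambda_i}.
\end{equation}
The function $\kappa$ is explicit and satisfies $\kappa\le\kappa_0$. It is bounded if $\cC$ is bounded. Otherwise it is $O(\rho^{1-2^{-e}})$, where $e$ is the singularity degree of the reduced recession problem. The bound \eqref{eq:new} implies both versions of \eqref{eq:old}, and it improves their leading coefficients by a factor exponential in $d$.

\item We show that \eqref{eq:new} is optimal. The factor $2$ cannot be lowered for any $n>d\ge1$. The growth order $\rho^{2-2^{-d}-2^{-e}}$ is attained for all $d\ge1$ and $e\ge0$. On Sturm's example, \eqref{eq:new} is tight up to the factor $2\sqrt2$ for all $n$ and all $0<\eps\le\rho$.

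\item For nondegenerate problems of any singularity degree $d\ge1$, we compute the best local constant at each relative interior point of $\cC$ (Theorem~\ref{thm:exact}). The formula consists of one generalized eigenvalue and $d-1$ traces. It gives the exact leading radial modulus when $\cC$ is a singleton or a face of $\cS^n_+$.
\end{enumerate}

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:bound} proves \eqref{eq:new}, and Section~\ref{sec:tight} treats tightness and exact moduli. Section~\ref{sec:sdp} specializes the results to semidefinite programs (SDPs), and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $X=X_+-X_-$ for the decomposition into positive and negative parts, so that $\dist(X,\cS^n_+)=\|X_-\|$. The smallest positive eigenvalue of $X$ is $\lmin(X)$, and $E_{ij}$ is a matrix unit. The direction space of $\cV$ is $\cL$, and $\cV^\perp$ is the set of matrices orthogonal to every element of $\cV$.

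We use two classical facts \cite{Bha}, with eigenvalues listed in decreasing order. By \emph{Cauchy interlacing}, the $j$th eigenvalue of a compression of $X$ to a subspace is at most the $j$th eigenvalue of $X$. By the \emph{trace inequality}, $\ip AB$ is at most the inner product of the eigenvalue vectors of $A,B\in\cS^n$.

\subsection{Faces and facial reduction}
A \emph{reducing sequence} consists of matrices $Z_1,\dots,Z_d$ of norm one such that the faces $\cF_1:=\cS^n_+$ and $\cF_{i+1}:=\cF_i\cap\{Z_i\}^\perp$ satisfy
\[
Z_i\in\cF_i^*\cap\cV^\perp,\qquad \cF_{i+1}\subsetneq\cF_i,\qquad \cV\cap\ri\cF_{d+1}\ne\emptyset,
\]
where $\cF_i^*$ is the dual cone. Every feasible problem has such a sequence \cite{BW,Sturm}, and the least possible length is the singularity degree. The chains used in \cite{NLL} are of this kind. Indeed, since $\cC\ne\{O\}$, a polyhedral face containing $\cC$ is a ray whose relative interior meets $\cV$.

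We fix a reducing sequence, not necessarily a shortest one, and put
\[
\gamma:=2^{-d},\qquad \cF:=\cF_{d+1},\qquad \cV_0:=\cV\cap\spn\cF,\qquad \cL_0:=\cL\cap\spn\cF.
\]
Then $\cC=\cV\cap\cF$, $\ri\cC=\cV\cap\ri\cF$, and $\cV_0$ is the affine hull of $\cC$.

Let $P_i$ be the orthogonal projector with $\cF_i=P_i\cS^n_+P_i$. The matrix $P_iZ_iP_i$ is positive semidefinite and has the same range as $P_i-P_{i+1}$. We set
\[
\lambda_i:=\lmin(P_iZ_iP_i)\in(0,1]
\]
and define $\Gamma$ by \eqref{eq:new}, with $\Gamma=1$ if $d=0$. The projection of $X$ onto $\cF_i$ is $(P_iXP_i)_+$, so
\begin{equation}\label{eq:proj}
\dist(X,\cF_i)^2=\|X-P_iXP_i\|^2+\|(P_iXP_i)_-\|^2=\|X\|^2-\|(P_iXP_i)_+\|^2.
\end{equation}
Since $P_iX_+P_i\succeq O$, we also have $\|(P_iXP_i)_-\|\le\|X_-\|$.

\subsection{Error bounds}
For intersecting affine spaces $\cV_1,\cV_2$, let $\eta(\cV_1,\cV_2)$ be the least $\eta\ge1$ such that $\dist(X,\cV_1\cap\cV_2)\le\eta\max_i\dist(X,\cV_i)$ for all $X$. It is finite and can be estimated from singular values \cite[Lemma~2.2]{NLL}. We call a nondecreasing function $\kappa$ \emph{admissible} if
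\begin{equation}\label{eq:adm}
\dist(X,\cC)\le\kappa(\|X\|)\max\{\dist(X,\cV),\dist(X,\cF)\}\quad\text{for all }X\in\cS^n.
\end{equation}
The function $\kappa_0$ in \eqref{eq:old} is admissible \cite[Theorem~3.6]{NLL}. If $\cF\subseteq\cV$, then $\kappa\equiv1$ is admissible. We measure tightness against the worst-case forward error
\[
\omega(\eps,\rho):=\sup\{\dist(X,\cC)\mid \Eb(X)\le\eps,\ \|X\|\le\rho\}.
\]

\section{Sharp radial-type error bounds}\label{sec:bound}
As in \cite{Sturm,Lou,NLL}, we estimate the distance to $\cF$ and then use a Lipschitz bound for the reduced problem. The plan is as follows. \emph{In Section~\ref{sec:one}, we bound the loss in the norm of the positive part of a matrix during one reduction step. In Section~\ref{sec:face}, we accumulate these losses through the identity \eqref{eq:proj}. In Section~\ref{sec:red}, we apply the resulting estimate to the recession cone and obtain a sublinear admissible function. Section~\ref{sec:final} combines the two parts.}

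\subsection{A one-step facial residual function without rank factors}\label{sec:one}
The following inequality is the key estimate.

\begin{lemma}\label{lem:key}
Let $Z\in\cS^n_+$ be nonzero, let $\lambda=\lmin(Z)$, and let $P$ be the orthogonal projector onto $\ker Z$. For every $X\in\cS^n$,
\begin{equation}\label{eq:key}
0\le\lambda\bigl(\|X_+\|-\|(PXP)_+\|\bigr)\le\ip ZX+\|Z\|\,\|X_-\|.
\end{equation}
If $\|X\|\le1$ and the right-hand side is at most $\lambda h$ for some $h\in[0,1]$, then
\begin{equation}\label{eq:loss}
\|X_+\|^2-\|(PXP)_+\|^2\le2h-h^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $q=\rank Z$ and $Q=I-P$, and let $A$ be the compression of $X$ to $\ker Z$. Denote the eigenvalues of $X$ and $A$ by $x_1\ge\dots\ge x_n$ and $a_1\ge\dots\ge a_{n-q}$. Interlacing gives $a_j\le x_j$. Hence the eigenvalue vector of $X_+$ dominates that of $A_+$, padded with zeros, entry by entry. The Euclidean norm of their difference is at most the sum of its entries. Therefore
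\[
0\le\|X_+\|-\|A_+\|\le\tr X_+-\tr A_+=\ip QX+\tr X_--\tr A_-.
\]
Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $X_-$. Since $\max\{-a_j,0\}\ge\max\{-x_j,0\}$ for $j\le n-q$,
\[
\tr X_--\tr A_-\le\sum_{j>n-q}\max\{-x_j,0\}=\sum_{j=1}^q\nu_j.
\]
Let $z_1\ge\dots\ge z_q=\lambda$ be the positive eigenvalues of $Z$. As $Z-\lambda Q\succeq O$, the trace inequality yields
\[
\lambda\ip QX-\ip ZX\le\ip{Z-\lambda Q}{X_-}\le\sum_{j=1}^q(z_j-\lambda)\nu_j.
\]
The three displays give $\lambda(\|X_+\|-\|A_+\|)\le\ip ZX+\sum_{j\le q}z_j\nu_j$. The Cauchy--Schwarz inequality now proves \eqref{eq:key}.

For \eqref{eq:loss}, put $g=\|X_+\|-\|A_+\|\in[0,h]$. The left-hand side equals $g(2\|X_+\|-g)\le2g-g^2\le2h-h^2$.
\end{proof}

\begin{proposition}[\textbf{One-step facial residual function}]\label{prop:one}
Let $Z\in\cS^n_+$ be nonzero. If $\ip ZX\le s$ and $\|X_-\|\le s$, then
\[
\dist(X,\cS^n_+\cap\{Z\}^\perp)\le\sqrt{\frac{2(1+\|Z\|)}{\lmin(Z)}\,s\,\|X\|}.
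\]
\end{proposition}

\begin{proof}
The claim is homogeneous in $(X,s)$ and trivial for $X=O$, so let $\|X\|=1$. Put $h=(1+\|Z\|)s/\lmin(Z)\ge s$. The distance is at most $1$, so we may assume $h\le1$. By \eqref{eq:loss}, the squared distance is
\[
\|X_-\|^2+\|X_+\|^2-\|(PXP)_+\|^2\le s^2+2h-h^2\le2h.\qedhere
\]
\end{proof}

\begin{remark}[\textbf{Earlier one-step estimates}]
The function in \cite[Proposition~3.10]{NLL} has an additional term linear in $s$, and its square-root term carries the factor $(\dim\ker Z)^{1/4}$. For $X\succeq O$, an estimate without rank factors is given in \cite[Lemma~4.3]{DYC}. Lemma~\ref{lem:key} handles indefinite $X$ without shifting by a multiple of the identity.
\end{remark}

\subsection{The distance to the minimal face}\label{sec:face}
The term $-h^2$ in \eqref{eq:loss} helps to absorb the errors inherited from earlier steps. As a result, no lower-order terms accumulate.

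\begin{theorem}\label{thm:face}
For all $X\in\cS^n$, we have $\dist(X,\cF)\le2\Gamma\,\Eb(X)^{\gamma}\|X\|^{1-\gamma}$.
\end{theorem}

\begin{proof}
Put $\eps=\Eb(X)$. Since the $Z_i$ are unit matrices in $\cV^\perp$,
\[
\|X_-\|\le\eps,\qquad \ip{Z_i}X\le\eps\quad(i=1,\dots,d).
\]
We use only these inequalities. They are homogeneous in $(X,\eps)$, as is the desired estimate, so we may assume $\|X\|=1$. Define
\[
\delta_i:=\dist(X,\cF_{i+1}),\qquad b_0:=2\eps,\qquad b_i:=\sqrt{2b_{i-1}/\lambda_i}.
\]
Since $b_i/2=\sqrt{(b_{i-1}/2)/\lambda_i}$, we have $b_d=2\Gamma\eps^\gamma$ and $b_i\ge2\eps^{2^{-i}}$. We prove $\delta_i\le b_i$ by induction. The case $i=0$ is clear, and the case $i=1$ is Proposition~\ref{prop:one}.

Let $i\ge2$, and write $b=b_{i-1}$, $\lambda=\lambda_i$, and $\mu=\sqrt{1-\lambda^2}$. As $\delta_i\le1$, we may assume $b_i<1$, that is, $b<\lambda/2$. Then $\eps<1$, and hence $b\ge2\sqrt\eps$.

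Put $Y=P_iXP_i$ and $Z=P_iZ_iP_i$. We have
\[
\|Y_-\|\le\eps,\qquad \|X-Y\|\le\delta_{i-1}\le b,\qquad \|Z_i-Z\|^2=1-\|Z\|^2\le\mu^2.
\]
Orthogonality gives $\ip ZY=\ip{Z_i}X-\ip{Z_i-Z}{X-Y}$. Consequently,
\[
\ip ZY+\|Z\|\,\|Y_-\|\le2\eps+\mu b\le\lambda h,\qquad\text{where } h:=\frac{b^2/2+\mu b}{\lambda}\le\frac58.
\]
Apply Lemma~\ref{lem:key} to $Y$ and $Z$ on the range of $P_i$. By \eqref{eq:proj}, it gives $\delta_i^2-\delta_{i-1}^2\le2h-h^2$. Using $h\ge\mu b/\lambda$, we obtain
\begin{align*}
\delta_i^2&\le b^2+\frac{b^2+2\mu b}{\lambda}-\frac{\mu^2b^2}{\lambda^2}
=\frac{2\mu b}\lambda+b^2\Bigl(2+\frac1\lambda-\frac1{\lambda^2}\Bigr)\\
&\overset{\rm(a)}\le\frac{2\mu b}\lambda+\lambda b\overset{\rm(b)}\le\frac{2b}\lambda=b_i^2.
\end{align*}
Here (a) uses $\lambda\le1$ and $2b<\lambda$, and (b) uses $\mu\le1-\lambda^2/2$.
\end{proof}

\subsection{A sublinear modulus for the facially reduced problem}\label{sec:red}
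The recession cone of $\cC$ is $\cR:=\cL_0\cap\cF$. Suppose that $\cC$ is unbounded, so that $\cR\ne\{O\}$. Identifying $\spn\cF$ with a space of symmetric matrices, we view $(\cL_0,\cF)$ as a semidefinite feasibility problem. We call it the \emph{reduced recession problem}.

Let $e$ be its singularity degree, and fix a reducing sequence of length $e$. Let $\cF_\infty$ be the final face, let $\Gamma_\infty$ be the analogue of $\Gamma$, and choose $U_\infty\in\cL_0\cap\ri\cF_\infty$. Define
\[
\gamma_\infty:=2^{-e},\qquad \eta_\infty:=\eta(\cL_0,\spn\cF_\infty),\qquad
K:=2\Gamma_\infty\eta_\infty\Bigl(1+\frac{2\|U_\infty\|}{\lmin(U_\infty)}\Bigr).
\]

\begin{lemma}\label{lem:rec}
If $\cC$ is unbounded, then $\dist(H,\cR)\le K\|H_-\|^{\gamma_\infty}\|H\|^{1-\gamma_\infty}$ for all $H\in\cL_0$.
\end{lemma}

\begin{proof}
Let $\delta=\dist(H,\cF_\infty)$, and let $H'$ be the projection of $H$ onto $\cL_0\cap\spn\cF_\infty$. Then $\|H-H'\|\le\eta_\infty\delta$ and $\|H'_-\|\le2\eta_\infty\delta$. The matrix $H'+\|H'_-\|U_\infty/\lmin(U_\infty)$ belongs to $\cR$. Hence $\dist(H,\cR)\le K\delta/(2\Gamma_\infty)$. It remains to bound $\delta$ by Theorem~\ref{thm:face}, applied to the reduced recession problem.
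\end{proof}

Now let $\cC$ be bounded or unbounded. Fix $U\in\ri\cC$, put $u=\|U\|$ and $\sigma=\lmin(U)$, and define
\[
\theta(\rho):=\begin{cases}
\diam(\cC)/\sigma&\text{if $\cC$ is bounded},\\[2pt]
K\dfrac u\sigma\Bigl(1+\dfrac\rho u\Bigr)^{1-\gamma_\infty}&\text{otherwise},
\end{cases}
\qquad
\kappa_1(\rho):=\eta(\cV,\spn\cF)\bigl(1+2\theta(\rho)\bigr).
\]
The next proof uses Robinson's device \cite{Rob} of mixing with a Slater point, as do \cite{BT,NLL}. The bounded case is his argument. In the unbounded case, we first move the Slater point along $\cR$.

\begin{proposition}[\textbf{Modulus for the reduced problem}]\label{prop:red}
For all $X\in\cS^n$, with $\rho=\|X\|$,
\begin{equation}\label{eq:red}
\dist(X,\cC)\le(1+\theta(\rho))\dist(X,\cV_0)+\theta(\rho)\|X_-\|.
\end{equation}
In particular, $\kappa_1$ is admissible.
\end{proposition}

\begin{proof}
Let $Y$ be the projection of $X$ onto $\cV_0$, and put $s=\|Y_-\|\le\dist(X,\cV_0)+\|X_-\|$. For \eqref{eq:red}, it suffices to prove $\dist(Y,\cC)\le\theta(\rho)s$. We have $Y\succeq-sP_{d+1}$ and $U\succeq\sigma P_{d+1}$. Thus
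\[
Y_R:=\frac{\sigma Y+s(U+R)}{\sigma+s}\in\cC\qquad\text{for every }R\in\cR.
\]
If $\cC$ is bounded, then $\|Y-Y_O\|=(s/\sigma)\|Y_O-U\|\le\theta(\rho)s$.

Otherwise, let $H=Y-U\in\cL_0$. Then $\|H_-\|\le s+u$ and $\|H\|\le\|X-U\|\le\rho+u$. Minimizing $\|Y-Y_R\|$ over $R$ and using Lemma~\ref{lem:rec}, we get
\[
\dist(Y,\cC)\le\frac{s}{\sigma+s}\dist(H,\cR)
\le\frac{sK(s+u)^{\gamma_\infty}(\rho+u)^{1-\gamma_\infty}}{\sigma+s}\le\theta(\rho)s.
\]
The last step uses $(1+s/u)^{\gamma_\infty}\le1+s/\sigma$, which holds because $\sigma\le u$.

Admissibility follows from \eqref{eq:red}, the definition of $\eta$, and the fact that both $\dist(X,\spn\cF)$ and $\|X_-\|$ are at most $\dist(X,\cF)$.
\end{proof}

\subsection{The error bound for the original problem}\label{sec:final}
For $d=0$, Proposition~\ref{prop:red} already gives $\dist(X,\cC)\le\kappa_1(\|X\|)\Eb(X)$. The remaining cases are covered by our main theorem.

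\begin{theorem}[\textbf{Optimal radial-type error bound}]\label{thm:main}
Let $d\ge1$, and let $\kappa$ be admissible, for instance $\kappa=\min\{\kappa_0,\kappa_1\}$. Then
\begin{equation}\label{eq:main}
\dist(X,\cC)\le\kappa(\|X\|)\max\bigl\{\Eb(X),\ 2\Gamma\,\Eb(X)^{\gamma}\|X\|^{1-\gamma}\bigr\}\quad\text{for all }X\in\cS^n.
\end{equation}
The maximum equals its second term whenever $\Eb(X)\le\|X\|$, and hence for all $X$ if $\cV$ is a subspace. For $\kappa\le\kappa_1$, the coefficient $2\Gamma\kappa(\rho)\rho^{1-\gamma}$ of $\Eb^\gamma$ is, as $\rho\to\infty$,
\[
O(\rho^{1-2^{-d}})\ \text{ if $\cC$ is bounded},\qquad O(\rho^{2-2^{-d}-2^{-e}})\ \text{ otherwise}.
\]
\end{theorem}

\begin{proof}
Insert Theorem~\ref{thm:face} into \eqref{eq:adm}. The other assertions follow from $\Gamma\ge1$, Proposition~\ref{prop:red}, and the definition of $\kappa_1$.
\end{proof}

\begin{remark}[\textbf{Comparison of the constants}]
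Let $r=\rank P_{d+1}\ge1$ and $g_i=1+(1+\|P_iZ_iP_i\|)/\lambda_i$. The constants in \cite[Proposition~3.10]{NLL} satisfy
\[
\alpha_i\ge g_i\ge2+1/\lambda_i\ge2\sqrt{2/\lambda_i},\qquad \beta_i^2\ge2g_i\sqrt r.
\]
Moreover, $\Gamma\le(\min_i\lambda_i)^{-(1-\gamma)}$ and $\Gamma\le\prod_i\lambda_i^{-1/2}$.

For the first choice in \eqref{eq:oldc} and $d\ge2$, it follows that
\[
\frac{c_d}{2\Gamma}\ge6^{d-1}2^{-\gamma}r^{1/4}\ge5^{d-1}r^{1/4}.
\]
The final lower bound also holds for $d=1$, because $g_1\ge2/\lambda_1$. For the second choice,
\[
\frac{c_d}{2\Gamma}\ge\sqrt2\,(24\sqrt2)^{d-1}>33^{d-1}.
\]
In both cases $c_0\ge1$. Thus \eqref{eq:main} with $\kappa\le\kappa_0$ implies both main theorems of \cite{NLL} at every $X$.
\end{remark}

\begin{remark}[\textbf{Comparison of the growth}]
For nonpolyhedral $\cF$, the definition in \cite{NLL} gives
\[
\kappa_0(\rho)\ge2\sup_{\|Y\|\le\rho}\ \inf_{U\in\ri\cC}\frac{\|U-Y\|}{\lmin(U)}.
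\]
Suppose $\cL_0\cap\ri\cF=\emptyset$, which means that $\cC$ is bounded or $e\ge1$. Then some unit matrix $Z\in\cF$ is orthogonal to $\cL_0$. The number $c=\ip ZU$ is independent of $U\in\ri\cC$, and $\lmin(U)\le c$. Taking $Y=-\rho Z$ gives $\kappa_0(\rho)\ge2\rho/c$. In these cases the coefficient of $\eps^\gamma$ in \eqref{eq:old} grows at least like $\rho^{2-2^{-d}}$, so Theorem~\ref{thm:main} strictly lowers the order.
\end{remark}

\section{Tightness of the error bound and exact moduli}\label{sec:tight}
In Sections~\ref{sec:two}--\ref{sec:growth}, rows and columns are indexed by $0,\dots,n-1$. The instances there are variants of \cite[Example~2]{Sturm}.

\subsection{The constant $2$}\label{sec:two}
Let $n>d\ge1$ and $\lambda_1=(n-d)^{-1/2}$. For $2\le i\le d$, choose $\lambda_i\in(0,1)$ and put $\mu_i=\sqrt{1-\lambda_i^2}$. Define $\cV=\{Z_1,\dots,Z_d\}^\perp$, where
\begin{equation}\label{eq:family}
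Z_1=\lambda_1\Bigl(E_{11}+\sum_{j>d}E_{jj}\Bigr),\qquad
Z_i=\lambda_iE_{ii}-\frac{\mu_i}{\sqrt2}(E_{0,i-1}+E_{i-1,0})\quad(i\ge2).
\end{equation}
These matrices are orthonormal and form a reducing sequence with the prescribed $\lambda_i$. We have $\cC=\cF=\mathbb R_+E_{00}$, and we take $\kappa\equiv1$.

\begin{proposition}\label{prop:two}
This problem has singularity degree $d$, and
\[
\sup_{X\notin\cC}\frac{\dist(X,\cC)}{2\Gamma\,\Eb(X)^\gamma\|X\|^{1-\gamma}}\ \ge\ \prod_{i=2}^d\mu_i^{2^{i-1-d}}.
\]
Consequently, for no pair $n>d\ge1$ can the factor $2$ in \eqref{eq:main} be decreased.
\end{proposition}

\begin{proof}
For $\eps>0$, define $v\in\mathbb R^n_+$ by
\[
v_0=1,\qquad \lambda_1v_1^2=2\eps,\qquad \lambda_iv_i^2=\sqrt2\,\mu_iv_{i-1}\quad(2\le i\le d),\qquad v_j=0\quad(j>d).
\]
Let $X=vv^\top-\eps Z_1$. Then $\ip{Z_1}X=\eps$, $\ip{Z_i}X=0$ for $i\ge2$, and $\|X_-\|\le\eps$. Thus $\Eb(X)=\eps$, and $\|X\|\to1$ as $\eps\downarrow0$. The numbers $w_i=\sqrt2v_i$ satisfy $w_1^2=4\eps/\lambda_1$ and $w_i^2=2\mu_iw_{i-1}/\lambda_i$. Hence
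\[
\dist(X,\cC)\ge w_d=2\Gamma\eps^\gamma\prod_{i=2}^d\mu_i^{2^{i-1-d}}.
\]
This proves the inequality. A shorter reducing sequence would give $\dist(X,\cC)=O(\eps^{2\gamma})$ by Theorem~\ref{thm:face}, so none exists. The product tends to $1$ as $\lambda_2,\dots,\lambda_d\to0$, which proves the last claim.
\end{proof}

In particular, taking $\lambda_i=1/n$ for $i\ge2$ shows that \eqref{eq:main} is asymptotically tight in the sense of \cite[Definition~2.4]{NLL} with the best possible constant $C_0=1$. This holds for any sequence of singularity degrees $1\le d_n\le n-1$.

\subsection{Sturm's example}\label{sec:sturm}
For $d=n-1$ and $\lambda_2=\dots=\lambda_d=\sqrt{2/3}$, the space defined by \eqref{eq:family} is
\begin{equation}\label{eq:sturm}
\cV=\{X\mid X_{11}=0,\ X_{ii}=X_{0,i-1}\ (2\le i\le n-1)\}.
\end{equation}
Up to relabeling, this is the instance on which tightness fails in \cite[Section~4.3]{NLL}.

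\begin{proposition}\label{prop:sturm}
For \eqref{eq:sturm}, all $n\ge2$, and all $0<\eps\le\rho$,
\[
\tfrac{\sqrt3}2\,\eps^\gamma\rho^{1-\gamma}\le\omega(\eps,\rho)\le2\Gamma\eps^\gamma\rho^{1-\gamma}\le\sqrt6\,\eps^\gamma\rho^{1-\gamma}.
\]
\end{proposition}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and $\Gamma\le\sqrt{3/2}$. For the lower bound, let $v_0=1$, $v_i=(\eps/\rho)^{2^{-i}}$ for $i\ge1$, and $X=\rho vv^\top/\|v\|^2$. Then $X\succeq O$, $\|X\|=\rho$, $X_{11}\le\eps$, and $X-X_{11}E_{11}\in\cV$. With $t=v_d\le1$,
\[
\dist(X,\cC)^2=\rho^2(1-\|v\|^{-4})\ge\rho^2t^2\,\frac{2+t^2}{(1+t^2)^2}\ge\frac34\rho^2t^2.\qedhere
\]
\end{proof}

\subsection{The growth of the radial modulus}\label{sec:growth}
Sturm's example has $e=0$ and attains the order $\rho^{1-\gamma}$ given by Theorem~\ref{thm:main}. For $e\ge1$, it suffices to change one right-hand side in \eqref{eq:sturm}.

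\begin{proposition}\label{prop:growth}
Let $d,e\ge1$ and $n=d+e+1$. In \eqref{eq:sturm}, replace the equation for $i=d+1$ by $X_{d+1,d+1}=1+X_{0d}$. The resulting problem has singularity degree $d$, and its reduced recession problem has singularity degree $e$. For all $\rho\ge e+2$,
\[
\liminf_{\eps\downarrow0}\frac{\omega(\eps,\rho)}{\eps^{2^{-d}}}\ge2^{-e-1}\Bigl(\frac\rho{e+2}\Bigr)^{2-2^{-d}-2^{-e}}.
\]
\end{proposition}

\begin{proof}
The first $d$ equations reduce $\cS^n_+$ to the face $\cF$ supported on the indices $0,d+1,\dots,d+e$. The matrix $(e+1)E_{00}+\sum_{j>d}(E_{jj}+E_{0j}+E_{j0})$ lies in $\cV\cap\ri\cF$. The space $\cL_0$ is a copy of \eqref{eq:sturm} of order $e+1$, so its singularity degree is $e$.

Put $y=\rho/(e+2)\ge1$. For $W\in\cC$, we have $W_{d+1,d+1}=1$ and $W_{0j}^2\le W_{00}W_{jj}$. Applying this for $j=d+1,\dots,d+e$ gives $W_{0,d+e}\le W_{00}^{1-\gamma_\infty}$. By concavity,
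\[
\ell(W):=W_{0,d+e}-(1-\gamma_\infty)y^{-\gamma_\infty}W_{00}\le\gamma_\infty y^{1-\gamma_\infty}\qquad(W\in\cC).
\]
The linear functional $\ell$ has norm less than $2$.

Let $s=\eps^\gamma y^{1-\gamma}$ and $X=y\,vv^\top$, where
\[
v_0=1,\qquad v_i=(\eps/y)^{2^{-i}}\ \ (1\le i\le d),\qquad v_{d+j}=\bigl((1+s)/y\bigr)^{2^{-j}}\ \ (1\le j\le e).
\]
Then $X\succeq O$ and $X-\eps E_{11}\in\cV$, so $\Eb(X)\le\eps$. Also $\lim_{\eps\downarrow0}\|X\|\le(e+1)y<\rho$. Finally,
\[
\dist(X,\cC)\ge\tfrac12\bigl(\ell(X)-\gamma_\infty y^{1-\gamma_\infty}\bigr)
=\tfrac12y^{1-\gamma_\infty}\bigl((1+s)^{\gamma_\infty}-1\bigr).
\]
Dividing by $\eps^\gamma$ and letting $\eps\downarrow0$ proves the estimate. As before, the estimate rules out a reducing sequence of length less than $d$.
\end{proof}

\subsection{The best constant for an individual problem}\label{sec:exact}
We return to a general problem with $d\ge1$. Decompose $\mathbb R^n=N_0\oplus N_1\oplus\dots\oplus N_d$, where $N_0$ is the range of $P_{d+1}$ and $N_i$ is the range of $P_i-P_{i+1}$. Write $X_{[jk]}$ for the corresponding blocks, and put
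\[
\Lambda_i:=(Z_i)_{[ii]}\succ O\quad(1\le i\le d),\qquad G_i:=(Z_i)_{[0,i-1]}\quad(2\le i\le d).
\]
Apart from $\Lambda_i$, every nonzero block of $Z_i$ has an index in $\{1,\dots,i-1\}$. Thus $\ip{Z_1}X=\ip{\Lambda_1}{X_{[11]}}$ and
\begin{equation}\label{eq:split}
\ip{Z_i}X=\ip{\Lambda_i}{X_{[ii]}}+2\ip{G_i}{X_{[0,i-1]}}+R_i(X)\qquad(i\ge2),
\end{equation}
where $R_i$ is linear in the blocks $X_{[jk]}$ with $1\le j<i$ and $(j,k)\ne(i-1,0)$.

Let $\cT$ be the space of symmetric matrices supported on the blocks $[00]$, $[0d]$, and $[d0]$. It is orthogonal to every $Z_i$. We call the problem \emph{nondegenerate} (for the given sequence) if
\begin{equation}\label{eq:nd}
\cL+\cT=\{Z_1,\dots,Z_d\}^\perp.
\end{equation}
Suppose that $\cV$ is described by the equations $\ip{Z_i}X=0$ and $m$ further equations. Then \eqref{eq:nd} holds if the $m$ further coefficient matrices have linearly independent projections onto $\cT$. This is generically so when $m\le\dim\cT$.

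For $U\in\ri\cC$, put $\bar U=U_{[00]}\succ O$. For a matrix $W$ of the size of block $[0i]$, let $|W|_i^2:=\tr(\Lambda_iW^\top\bar U^{-1}W)$. Define
\begin{align*}
m_i&:=\tr(\Lambda_{i-1}^{-1}G_i^\top\bar UG_i)\qquad(2\le i\le d),\\
\chi&:=\max\{\dist(H,\cL_0)\mid H\in\cL\cap\cT,\ |H_{[0d]}|_d\le1\},\\
M(U)&:=2^{1-\gamma}\,\chi\prod_{i=2}^dm_i^{2^{i-2-d}}.
\end{align*}
The kernel of $H\mapsto H_{[0d]}$ on $\cL\cap\cT$ is $\cL_0$. Hence $\chi^2$ is the largest generalized eigenvalue of $\|H\|^2$ relative to $|H_{[0d]}|_d^2$ on $\cL\cap\cT\cap\cL_0^\perp$, and $\chi=0$ if this space is trivial.

The block scaling in the next proof comes from \cite{Sturm}. Off-diagonal blocks of reducing matrices are also used in \cite{PT}, where they govern the size of solutions.

\begin{theorem}[\textbf{Exact local modulus}]\label{thm:exact}
If \eqref{eq:nd} holds, then for every $U\in\ri\cC$,
\[
\limsup_{X\to U,\ X\notin\cC}\frac{\dist(X,\cC)}{\Eb(X)^\gamma}=M(U).
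\]
The inequality ``$\le$'' holds without \eqref{eq:nd}.
\end{theorem}

\begin{proof}
Put $a_1=2$ and $a_i=2\sqrt{m_ia_{i-1}}$. Since $a_i/4=\sqrt{m_ia_{i-1}/4}$, we have $M(U)=\chi\sqrt{a_d}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\ip{G_i}W|\le\sqrt{m_i}\,|W|_{i-1},
\end{equation}
with equality for multiples of $\bar UG_i\Lambda_{i-1}^{-1}$. For $\eps>0$, let $t_i=\eps^{2^{-i}}$. Then $t_1^2=\eps$, $t_i^2=t_{i-1}$, and $t_d=\eps^\gamma$.

\smallskip\noindent\fbox{Upper bound}
Let $X\to U$ with $\eps=\Eb(X)>0$, and put $A=X_+$. Then $A\to U$, $\|A-X\|\le\eps$, and $\dist(A,\cV)\le2\eps$. In particular, $\ip{Z_i}A\le2\eps$. We claim that
\begin{equation}\label{eq:diag}
\ip{\Lambda_j}{A_{[jj]}}\le(a_j+o(1))\,t_j^2\qquad(1\le j\le d).
\end{equation}
Positive semidefiniteness gives $A_{[jj]}\succeq A_{[0j]}^\top A_{[00]}^{-1}A_{[0j]}$ and $\|A_{[jk]}\|^2\le\tr A_{[jj]}\tr A_{[kk]}$. Moreover, $A_{[00]}\to\bar U$ and $A_{[kk]}\to O$ for $k\ge1$. Hence \eqref{eq:diag} for an index $j$ implies
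\begin{equation}\label{eq:off}
|A_{[0j]}|_j\le(\sqrt{a_j}+o(1))\,t_j,\qquad A_{[jk]}=o(t_j)\quad(k\ge1).
\end{equation}
For $j=1$, \eqref{eq:diag} is immediate. If it holds for all $j<i$, then \eqref{eq:off} gives $R_i(A)=o(t_{i-1})$. By \eqref{eq:split} and \eqref{eq:cs},
\[
\ip{\Lambda_i}{A_{[ii]}}\le2\eps+2\sqrt{m_ia_{i-1}}\,t_{i-1}+o(t_{i-1})=(a_i+o(1))\,t_i^2.
\]
This proves the claim.

By \eqref{eq:off}, the matrix $A-U$ is within $o(t_d)$ of $\cT$. It is also within $2\eps=o(t_d)$ of $\cL$. Since $\eta(\cL,\cT)<\infty$, there is $H\in\cL\cap\cT$ with $A-U=H+o(t_d)$. For $X$ near $U$, the projection of $X$ onto $\cV_0=U+\cL_0$ belongs to $\cC$. Therefore
\[
\dist(X,\cC)=\dist(H,\cL_0)+o(t_d)\le\chi|H_{[0d]}|_d+o(t_d)\le(M(U)+o(1))\,t_d.
\]

\smallskip\noindent\fbox{Lower bound}
We may assume $M(U)>0$, so that $\chi$ and all $m_i$ are positive. Fix $\tau\in(0,1)$, and put $\tilde a_1=2$ and $\tilde a_i=2\sqrt{\tau m_i\tilde a_{i-1}}$. By the equality case of \eqref{eq:cs}, there are $W_1,\dots,W_{d-1}$ with
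\[
|W_i|_i^2=\tau\tilde a_i,\qquad 2\ip{G_{i+1}}{W_i}=-\tilde a_{i+1}.
\]
Choose $H\in\cL\cap\cT$ such that $W_d:=H_{[0d]}$ satisfies $|W_d|_d^2=\tau\tilde a_d$ and $\dist(H,\cL_0)=\chi\sqrt{\tau\tilde a_d}$. With $W=(W_1,\dots,W_d)$ and $s_i=(1-\tau)\tilde a_i/\tr\Lambda_i$, define
\[
Y=\begin{pmatrix}\bar U&W\\W^\top&W^\top\bar U^{-1}W+\Diag(s_1I,\dots,s_dI)\end{pmatrix},
\qquad D=\Diag(I,t_1I,\dots,t_dI).
\]
Then $Y\succ O$ and $\ip{\Lambda_i}{Y_{[ii]}}=\tilde a_i$.

We first enforce the equations given by the $Z_i$. The matrix $B=DYD-2\eps Z_1$ satisfies $\ip{Z_1}B=0$. For $i\ge2$, the first two terms of \eqref{eq:split} cancel at $DYD$, so $\ip{Z_i}B=o(t_i^2)$. Adding $cI$ to $Y_{[ii]}$ changes $\ip{Z_j}B$ by $0$ if $j<i$, by $ct_i^2\tr\Lambda_i$ if $j=i$, and by $O(|c|t_i^2)$ if $j>i$. Successive corrections with $c=o(1)$ for $i=2,\dots,d$ therefore produce $Y_\eps\to Y$ such that
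\[
B_\eps:=DY_\eps D-2\eps Z_1\in\{Z_1,\dots,Z_d\}^\perp.
\]

We next enforce the remaining equations. Write $H=H^0+H^1$, where $H^0=P_{d+1}HP_{d+1}$. The matrix $\Delta=B_\eps-U-t_dH^1$ is orthogonal to every $Z_i$. Its blocks $[00]$ and $[0d]$ vanish, and all other blocks are $O(t_d^2)$. By \eqref{eq:nd}, we can write $\Delta=\Delta_{\cL}+\Delta_{\cT}$ with $\Delta_{\cL}\in\cL$ and $\Delta_{\cT}\in\cT$, both $O(t_d^2)$. Put $A=DY_\eps D+t_dH^0-\Delta_{\cT}$. For small $\eps$,
\[
D^{-1}AD^{-1}=Y_\eps+O(t_d)\succ O,\qquad A-2\eps Z_1=U+t_dH+\Delta_{\cL}\in\cV.
\]
Consequently, $X_\eps:=A-\eps Z_1$ satisfies
\begin{equation}\label{eq:curve}
X_\eps\to U,\qquad \Eb(X_\eps)\le\eps,\qquad
\dist(X_\eps,\cC)\ge\dist(X_\eps,\cV_0)=\bigl(\chi\sqrt{\tau\tilde a_d}+o(1)\bigr)\eps^\gamma.
\end{equation}
As $\tau\uparrow1$, the coefficient tends to $M(U)$.
\end{proof}

\begin{corollary}[\textbf{Leading radial modulus}]\label{cor:radial}
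Assume \eqref{eq:nd}, let $\rho>\dist(O,\cC)$, and put $M_\rho:=\sup\{M(U)\mid U\in\ri\cC,\ \|U\|<\rho\}$. Then
\[
M_\rho\le\liminf_{\eps\downarrow0}\frac{\omega(\eps,\rho)}{\eps^\gamma}
\le\limsup_{\eps\downarrow0}\frac{\omega(\eps,\rho)}{\eps^\gamma}\le(1+\theta(\rho))M_\rho.
\]
If $\cC$ is a singleton or $\cC=\cF$, then the limit exists and equals $M_\rho$.
\end{corollary}

\begin{proof}
The lower bound follows from \eqref{eq:curve}. For the upper bound, let $\|X_k\|\le\rho$ and $\Eb(X_k)\le\eps_k\downarrow0$. Passing to a subsequence, we may assume that $X_k$ converges to a point of $\cC$. Fix $U_0\in\ri\cC$ with $\|U_0\|<\rho$, and let $\tau\in(0,1)$. The matrices $X_k'=(1-\tau)X_k+\tau U_0$ converge to a point of $\ri\cC$ of norm less than $\rho$. By convexity, $\Eb(X_k')\le\eps_k$. Theorem~\ref{thm:exact} gives
\[
(1-\tau)\dist(X_k,\cV_0)=\dist(X_k',\cV_0)\le(M_\rho+o(1))\,\eps_k^\gamma.
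\]
Letting $\tau\downarrow0$, we get $\limsup_k\eps_k^{-\gamma}\dist(X_k,\cV_0)\le M_\rho$. Now apply \eqref{eq:red}.

If $\cC$ is a singleton, then $\theta=0$. If $\cC=\cF$, then $\cV_0=\spn\cF$, and \eqref{eq:proj} gives $\dist(X_k,\cC)\le\dist(X_k,\cV_0)+\eps_k$.
\end{proof}

For the family \eqref{eq:family} and $U=uE_{00}$, we have $\chi^2=2u/\lambda_d$ and $m_i=u\mu_i^2/(2\lambda_{i-1})$. Hence $M_\rho=2\Gamma\rho^{1-\gamma}\prod_{i\ge2}\mu_i^{2^{i-1-d}}$. In particular, Sturm's example satisfies
\[
\omega(\eps,\rho)=(\sqrt2+o(1))\,(2\eps)^{\gamma}\rho^{1-\gamma}\qquad(\eps\downarrow0).
\]

\section{Error bounds for optimality systems of SDPs}\label{sec:sdp}
Consider the SDP of minimizing $\ip CX$ subject to $\cA(X)=b$ and $X\succeq O$. Let $X^\star\ne O$ be feasible, and let $S^\star=C-\cA^*(y^\star)\succeq O$ be nonzero. We assume \emph{strict complementarity}, that is, $X^\star\in\ri\cF$ for $\cF=\cS^n_+\cap\{S^\star\}^\perp$. With $\bar\cA(X):=(\cA(X),\ip{S^\star}X)$, the optimal set is $\cC=\cV\cap\cS^n_+$ for $\cV=\bar\cA^{-1}(b,0)$. The single matrix $Z_1=S^\star/\|S^\star\|$ is a reducing sequence.

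Let $\bar\sigma$ be the smallest positive singular value of $\bar\cA$. We use the optimality measure of \cite{NLL},
\[
\eps_{\rm OM}(X):=\max\{|\ip{S^\star}X|,\ \|\cA(X)-b\|_2,\ \|X_-\|\}.
\]

\begin{corollary}[\textbf{Strictly complementary SDPs}]\label{cor:sdp}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every admissible $\kappa$ and all $X\in\cS^n$,
\[
\dist(X,\cC)\le\kappa(\|X\|)\max\Biggl\{\frac{\sqrt2\,\eps_{\rm OM}(X)}{\bar\sigma},\
\sqrt{\frac{2(1+\|S^\star\|)}{\lmin(S^\star)}\,\eps_{\rm OM}(X)\|X\|}\Biggr\}.
\]
If the optimal set is bounded, one may take the constant function $\kappa=\kappa_1$.
\item Suppose that $X^\star$ is the unique optimal solution and that $\ker\cA+\cT=\cS^n$. Then, for every $\rho>\|X^\star\|$,
\[
\lim_{\eps\downarrow0}\frac{\omega(\eps,\rho)}{\sqrt\eps}
=\max\bigl\{\|H\|\ \big|\ H\in\ker\cA\cap\cT,\ \ip{S^\star}{H(X^\star)^\dagger H}\le2\|S^\star\|\bigr\},
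\]
where $\dagger$ denotes the Moore--Penrose inverse.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), insert $\dist(X,\cV)\le\sqrt2\,\eps_{\rm OM}(X)/\bar\sigma$ and Proposition~\ref{prop:one} into \eqref{eq:adm}.

For (ii), note that $\cT\subseteq\{S^\star\}^\perp$ and $\cL=\ker\cA\cap\{S^\star\}^\perp$. Hence \eqref{eq:nd} holds and $\cL\cap\cT=\ker\cA\cap\cT$. Uniqueness gives $\cL_0=\{O\}$. Finally, $|H_{[01]}|_1^2=\ip{Z_1}{H(X^\star)^\dagger H}$ and $M(X^\star)=\sqrt2\chi$, so Corollary~\ref{cor:radial} applies.
\end{proof}

\begin{remark}[\textbf{Relation to earlier work}]
Compared with \cite[Theorem~5.2]{NLL}, part (i) removes the factor $(\rank X^\star)^{1/4}$ from the square-root term and allows a sublinear $\kappa$. Like that theorem, it does not require uniqueness. The condition $\ker\cA+\cT=\cS^n$ in (ii) is the primal nondegeneracy of \cite{AHO}, on which \eqref{eq:nd} is modeled. The quadratic form in (ii) is, up to scaling, the curvature term in the second-order optimality conditions of \cite{Sha}.
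\end{remark}

\section{Concluding remarks}\label{sec:end}
We replaced the exponential, rank-dependent constants of \cite{NLL} by $2\Gamma$ and lowered the growth of the radial modulus to $\rho^{2-2^{-d}-2^{-e}}$. Both the factor $2$ and this order are optimal, and neither result needs a constraint qualification.

The question of the best constant for a single problem is answered here only in part. Theorem~\ref{thm:exact} requires nondegeneracy for equality and concerns relative interior points. For general $\cC$, Corollary~\ref{cor:radial} leaves a factor $1+\theta(\rho)$, which comes from the relative boundary. We also do not claim that the constant $K$ in $\theta$ is optimal. Exact formulas at boundary points and for degenerate problems remain open.

\end{document}
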